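# On the optimality of the MLE for the learning models of experimental cognition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Learning models are fitted by the Maximum Likelihood Estimator (MLE) to the choices of a single individual, often in an experiment that changes over time and reacts to these choices. We determine what such a fit can recover, and how fast. First, consider any analytic model with fading memory, in any adaptive finite-state experiment whose possible outcomes have probabilities bounded below. An analytic function of the parameters then either has no consistent estimator, or has minimax rate $n^{-\kappa/2}$ with $\kappa>0$ rational. The MLE attains this rate, without truncation or logarithmic loss. Secondly, for Q-learning and for the Gluck–Bower network, we allow arbitrary bounded feedback fixed in advance. We give an explicit necessary and sufficient condition for the parameters to be consistently estimable, and prove that the MLE is efficient whenever it holds.

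## 1 Introduction

### 1.1 Context

Suppose that a volunteer has chosen a few hundred times between two slot machines, whose payoffs were changed along the way. A learning model is fitted to these choices and returns a learning rate of 0.3. Should this number be believed? In practice the question is settled by simulations, one model and one task at a time (Daw, 2011; Wilson & Collins, 2019). Classical theory is of little help: there is only one trajectory, each choice depends on the whole past, and the task need not be stationary.

Aubert et al. (2023) asked what can be proved about the MLE in this situation, and studied the Exp3 algorithm. With two arms, one of which has zero loss, they showed that a constant learning rate cannot be estimated faster than logarithmically. For learning rates that decrease with the sample size, they obtained polynomial upper bounds for a truncated MLE. Exp3 served as a stand-in for the models of cognition, and they expected similar phenomena in those of Gluck & Bower (1988) and Kruschke (1992). We answer their question for a class that contains many of the standard models themselves.

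### 1.2 Why models with fading memory?

Many models fitted to behaviour descend from the rule of Rescorla & Wagner (1972): a value moves by a fixed fraction of a prediction error, so that old events are gradually forgotten. Their ergodic theory in a fixed environment is classical (Norman, 1972).

On the statistical side, Cabrales & García-Fontes (2000) give asymptotics for a model of learning in games, and Reverdy & Leonard (2016) for softmax scores that are linear in the parameter. Douc et al. (2013) prove consistency for stationary observation-driven models. Shekhtman et al. (2025) dispense with stationarity by using many independent trajectories.

For a single non-stationary trajectory, the closest results are those of Mintz et al. (2020) and Aubert et al. (2024, 2025). They bound the Kullback–Leibler (KL) loss along the observed trajectory, at best by $1/n$ times logarithmic factors. Such bounds do not say which parameters can be recovered, nor at what optimal rate. The difficulty is that learning models are often singular or only partly identifiable, and that the Fisher information of an adaptive experiment need not stabilize.

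### 1.3 Contributions

In Section 3, we treat all analytic models with fading memory in finite-state experiments. The MLE predicts the response to every long past, observed or not, at rate $n^{-1/2}$. It attains the exact minimax order for every analytic function of the parameter. In particular, logarithmic rates never occur in this class. These results assume neither identifiability nor stationarity.

In Section 4, the feedback is an arbitrary bounded sequence. For Q-learning, the optimal rate for the learning rate is $S_n^{-1/2}$, where $S_n$ is the quadratic variation of the reward schedule. For the Gluck–Bower network, it is governed by an explicit $2\times2$ matrix. In both cases the MLE is efficient as soon as any consistent estimator exists. We show that this can fail when some choices are forced.

## 2 Model and notation

### 2.1 Notation

A subject makes choices $I_1,I_2,\ldots\in\{1,\ldots,K\}$, with $K\ge2$. Let $\mathcal F_t$ be generated by everything observed before the $t$-th choice, including the current stimulus. The experimenter draws stimuli and feedback from the observed past, by a rule that does not involve the subject's parameter.

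A *model* consists of a compact set $\Theta\subset\mathbb R^q$ and of uniformly bounded, $\mathcal F_t$-measurable scores $f_t(\theta)\in\mathbb R^K$, continuous in $\theta$. It predicts the choice probabilities
$$p^\theta_{a,t}=\frac{\exp f_{a,t}(\theta)}{\sum_b\exp f_{b,t}(\theta)}.$$
Scores are centred: $f_t=\Pi f_t$, where $\Pi$ is the orthogonal projection onto vectors with zero sum.

Fix $\varepsilon>0$ such that $p^\theta_{a,t}\ge\varepsilon$ always holds. The true conditional probabilities $p^\star_{a,t}$ of the subject are only assumed to be at least $\varepsilon$. When $p^\star=p^\theta$, we write $\mathbb P^\theta$ and $\mathbb E_\theta$, and $\mathbb P_n^\theta$ is the law of the first $n$ trials. Set
$$\ell_n(\theta)=\sum_{t=1}^n\log p^\theta_{I_t,t},\qquad \mathbf K_n(\theta)=\sum_{t=1}^nKL(p_t^\star\|p_t^\theta),\qquad d_n(\theta,\theta')^2=\sum_{t=1}^n|f_t(\theta')-f_t(\theta)|^2 .$$
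The MLE $\widehat\theta_n$ is any measurable maximizer of $\ell_n$ over $\Theta$. The minimax risk of a function $\psi$ is
$$\mathcal R_n(\psi)=\inf_{\widetilde\psi}\sup_{\theta\in\Theta}\mathbb E_\theta|\widetilde\psi-\psi(\theta)| ,$$
where $\widetilde\psi$ ranges over estimators based on $n$ trials.

Let $J_n$ be the Fisher information of $n$ trials at $\theta$. We say that the MLE is *efficient at $\theta$* if the model is locally asymptotically normal at $\theta$ with scaling $J_n^{-1/2}$ and, under $\mathbb P^\theta$,
$$J_n^{1/2}(\widehat\theta_n-\theta)\Rightarrow\mathcal N(0,\mathrm{Id}),\qquad 2\big(\ell_n(\widehat\theta_n)-\ell_n(\theta)\big)\Rightarrow\chi^2_q .$$

The norm $|\cdot|$ is Euclidean, $\|\cdot\|_\nu$ is the $L^\nu$ norm, and $\|\cdot\|_U$ is the supremum over $U$. A *box* is a product of nondegenerate compact intervals. Positive constants $c,C$, and those implicit in $\asymp$, may change from line to line. They may depend on the model and on $\varepsilon$, but not on $n$, the subject or the experimenter's rule.

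### 2.2 Learning models: Q-learning and the delta-rule network

Both models have a learning rate $\alpha$ and an inverse temperature $\beta$, which range over a box in $(0,1)\times(0,\infty)$.

**Q-learning.** At trial $t$, arm $a$ pays $r_{a,t}\in[0,1]$ if it is chosen. The initial vector $Q_1\in[0,1]^K$ is known, and
$$f_t=\beta\,\Pi Q_t,\qquad Q_{a,t+1}=Q_{a,t}+\alpha\,(r_{a,t}-Q_{a,t})\mathbf 1_{I_t=a}.$$

**Delta-rule network.** The subject sees a stimulus $x_t$ from a known finite set of vectors with $0<|x|\le1$. It picks one of two categories, with log-odds $\beta\,x_t^\top w_t$, and then receives a label $r_t\in[-1,1]$. The weights follow
$$w_1=0,\qquad w_{t+1}=w_t+\alpha\,(r_t-x_t^\top w_t)\,x_t .$$
When $x_t$ lists the cues that are present, this is the model of Gluck & Bower (1988). When it lists similarities to exemplars, it is the linear layer of ALCOVE (Kruschke, 1992), with frozen attention and untruncated teaching signals.

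## 3 Finite-state experiments

### 3.1 The set-up

A *task* is a finite, strongly connected directed graph with an initial vertex. Loops and parallel edges are allowed. Each edge is labelled by a choice, and each choice labels at least one edge out of each vertex.

At every trial the subject makes a choice. The experimenter then selects an edge with that label out of the current vertex, which determines the feedback and the next stimulus. In a *finite-state experiment*, each such edge has conditional probability at least $\varepsilon$. These probabilities may otherwise depend on time and on the whole past in any way.

This covers constant rewards, Bernoulli bandits with drifts or with reversals triggered by performance, categorization with stimuli in random order, and multi-stage tasks.

A *history* $H$ is a finite path from the initial vertex. We write $H_t$ for the history before trial $t$, and $f_t(\theta)=f(\theta;H_t)$. For a path $\sigma$, let $N(\sigma)$ be the largest number of disjoint segments of $\sigma$ each of which uses every edge.

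**Assumption A** (analyticity and fading memory). There are an open set $U\subset\mathbb C^q$ containing $\Theta$ and $\lambda\in(0,1)$ such that every $f(\cdot;H)$ extends holomorphically to $U$, and
$$\|f(\cdot;H)\|_U\le C,\qquad \|f(\cdot;H\sigma)-f(\cdot;H'\sigma)\|_U\le C\lambda^{N(\sigma)}\tag{1}$$
for all histories $H,H'$ that end where the path $\sigma$ starts.

The assumption can be checked on the real update rule.

**Proposition 3.1.** *Assumption A holds in each of the following cases.*

*(i) The scores are $\Phi_v(\theta,s)$, where $v$ is the current vertex and the state $s$ stays in a box $\mathcal S$. Each edge $e$ replaces some coordinates $s_j$ by $F_{e,j}(\theta,s)$ and leaves the others unchanged, and every coordinate is replaced by some edge. The maps $\Phi_v$, $F_{e,j}$ and the initial state are real analytic near $\Theta\times\mathcal S$, and $\sum_i|\partial F_{e,j}/\partial s_i|<1$ on $\Theta\times\mathcal S$.*

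*(ii) The model is a delta-rule network, each vertex carries a stimulus, and each edge carries a feedback label.*

*Proof.* See Section A.2.1 of the Appendix. ∎

Case (i) includes Q-learning with unknown initial values, forgetting, counterfactual updates, choice traces, lapses, or separate rates for rewards and omissions. It also includes discounted tabular TD(0) and SARSA.

A *long past* is a left-infinite path $\omega$ that uses every edge infinitely often. By (1), the scores of histories ending with longer and longer final segments of $\omega$ converge uniformly on $U$. We call the limit $f(\cdot;\omega)$, and note that (1) extends to long pasts. Define
$$\gamma(\theta,\theta')=\sup_\omega|f(\theta';\omega)-f(\theta;\omega)| .$$
This pseudo-distance does not depend on the experimenter's rule.

### 3.2 Upper bound on the prediction error

**Theorem 3.2.** *Under Assumption A, in any finite-state experiment, for any subject and all $\theta\in\Theta$, $n\ge1$ and $x\ge0$, with probability at least $1-e^{-x}$,*
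$$n\,\gamma(\widehat\theta_n,\theta)^2+\mathbf K_n(\widehat\theta_n)\le C\big(\mathbf K_n(\theta)+1+x\big).\tag{2}$$
*Moreover, for all $\theta,\theta'\in\Theta$,*
$$KL(\mathbb P^\theta_n\|\mathbb P_n^{\theta'})\le C\big(1+n\,\gamma(\theta,\theta')^2\big).\tag{3}$$

*Proof.* See Section A.2.3 of the Appendix. The main steps are described in Section 3.4. ∎

The subject need not follow the model in (2). If it does, then $\mathbf K_n(\theta)=0$ and the MLE lies within $\gamma$-distance $O(n^{-1/2})$ of the truth. By (3), no method reliably separates parameters that are closer than this.

### 3.3 Exact rate of the estimation error

**Theorem 3.3** (Polynomial rate or no consistency). *Suppose that Assumption A holds, that $\Theta$ is a box, and that $\psi$ is real analytic near $\Theta$ and not constant on it. There is a rational $\kappa\in[0,1]$, depending only on the model, the task and $\psi$, such that in every finite-state experiment and for all $n\geq1$,*
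$$c\,n^{-\kappa/2}\le\mathcal R_n(\psi)\le\sup_{\theta\in\Theta}\mathbb E_\theta|\psi(\widehat\theta_n)-\psi(\theta)|\le C\,n^{-\kappa/2},$$
*where $c,C$ also depend on $\psi$. If $\kappa=0$, then $\psi(\theta)$ has no consistent estimator.*

*Proof.* See Section A.2.4 of the Appendix. ∎

The proof shows that $\kappa$ is the largest exponent for which $|\psi(\theta)-\psi(\theta')|\le C\gamma(\theta,\theta')^\kappa$. It can often be found by hand.

*Example: asymmetric learning or perseveration?* These two effects are easily confused in data (Katahira, 2018). Take two arms with binary rewards. Let $Q$ be updated at rate $\alpha_+$ after a reward and $\alpha_-$ after an omission. Let a trace $z$ move at rate $\tau$ towards $1$ after arm 1 and towards $-1$ after arm 2. The log-odds are $\beta(Q_1-Q_2)+\phi z$, where the indices now denote arms. All rates lie in $(0,1)$ and $\beta>0$.

Long unrewarded runs of arm 2 and then of arm 1 drive $(Q_1,Q_2,z)$ to $(0,0,1)$. At most two further trials produce the log-odds
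$$\phi,\quad\phi+\beta\alpha_+,\quad\phi+\beta\alpha_+(2-\alpha_+),\quad\phi+\beta\alpha_+(1-\alpha_-),\quad\phi(1-2\tau).$$
These five functions are therefore Lipschitz for $\gamma$. Hence $\alpha_+,\alpha_-,\beta,\phi$ all have $\kappa=1$. So does $\tau$ if $\phi\ne0$ on $\Theta$.

*Example: a slower rate.* In the same task, add the scores of two Q-learners with $\beta=1$ and rates $\alpha\pm s$, where $s\in[0,s_0]$. The scores are even in $s$, so $\gamma((\alpha,0),(\alpha,s))\le Cs^2$. From zero values, one or two rewards give the log-odds $2\alpha$ and $4\alpha-2\alpha^2-2s^2$, so $s^2$ is Lipschitz for $\gamma$. The optimal rate for $s$ is thus $n^{-1/4}$.

The usual tools for error bars and model comparison are also justified.

**Theorem 3.4.** *Under Assumption A, consider a finite-state experiment whose edge probabilities depend only on the time, the current vertex and the current choice. If $\theta$ is interior to $\Theta$ and $|\theta'-\theta|\le C\gamma(\theta,\theta')$ for all $\theta'\in\Theta$, then the MLE is efficient at $\theta$.*

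*Proof.* See Section A.4 of the Appendix. ∎

**Corollary 3.5.** *Consider finitely many models $\Theta_j\subset\mathbb R^{q_j}$ satisfying Assumption A, one of which contains the true parameter $\theta$. Call a model correct if it contains some $\theta'$ with $\gamma(\theta,\theta')=0$. In any finite-state experiment, with probability tending to one, maximizing $\max_{\Theta_j}\ell_n-\frac{q_j}2\log n$ selects a correct model whose dimension is smallest among correct models.*

*Proof.* See Section A.2.5 of the Appendix. ∎

### 3.4 Sketch of proof

1. Finitely many long pasts suffice to measure $\gamma$ up to a constant. This maps the model into a Euclidean space, singular points included.
2. The error made by forgetting the remote past is small *relative to $\gamma(\theta,\theta')$*, however small that distance is. A fixed list of finite paths therefore separates all pairs of parameters, and the experimenter cannot avoid these paths.
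3. The random distance $d_n$ is then comparable to a deterministic Euclidean distance. Chaining in that distance costs no logarithm.

#### 3.4.1 Steps 1 and 2: finitely many pasts are enough

Both steps rest on the following form of Cartan's theorem on division with bounds (see Hörmander, 1990, Section 6.3). The factor $\|g\|_\Omega$ is what gives Step 2.

**Lemma 3.6.** *Let $\mathcal H$ be a nonempty set of bounded holomorphic functions on an open set $\Omega\subset\mathbb C^k$, and let $\Omega_0\subset\Omega$ be compact. There are finitely many $g_j\in\mathcal H$ and a constant $C$ such that, for all $g$ in the linear span of $\mathcal H$ and all $z\in\Omega_0$,*
$$|g(z)|\le C\,\|g\|_\Omega\max_j|g_j(z)| .$$

*Proof.* See Section A.2.2 of the Appendix. ∎

Finiteness properties of analytic functions were used for identifiability by Sontag (2002) and for singular i.i.d. models by Watanabe (2009). For Gaussian mixtures, Doss et al. (2023) remove logarithms by comparing the statistical distance with finitely many moments.

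#### 3.4.2 Step 3: a Euclidean criterion for the MLE

**Proposition 3.7.** *Fix $n$ and a model as in Section 2.1. Let $\Gamma:\Theta\to\mathbb R^m$ be continuous and injective, and set $\rho(\theta,\theta')=|\Gamma(\theta)-\Gamma(\theta')|$. Suppose that for every subject, all $\theta,\theta'$ and all $\nu\ge2$,*
$$\|d_n(\theta,\theta')\|_\nu\le C_\nu\,\rho(\theta,\theta'),\tag{U}$$
$$\mathbb E\,e^{-d_n(\theta,\theta')^2}\le Ce^{-c\rho(\theta,\theta')^2}.\tag{L}$$
*Then $KL(\mathbb P_n^\theta\|\mathbb P_n^{\theta'})\le C\rho(\theta,\theta')^2$. Moreover, for each $\theta$ and $x\ge0$, with probability at least $1-e^{-x}$, for all $\theta'\in\Theta$,*
$$\ell_n(\theta')-\ell_n(\theta)\le C(1+x)-c\,\rho(\theta,\theta')^2-\tfrac12\mathbf K_n(\theta')+\tfrac32\mathbf K_n(\theta).\tag{4}$$
*The constants depend only on $m$, $\varepsilon$ and the constants in (U) and (L).*

*Proof.* See Section A.1 of the Appendix. The argument adapts the method of Ibragimov & Has'minskii (1981). ∎

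## 4 Arbitrary feedback in two special cases

We now drop the task graph and the lower bound on outcome probabilities. The feedback is any bounded sequence fixed in advance. Random sequences drawn independently of the subject are covered by conditioning.

### 4.1 Q-learning

Let $r_1,r_2,\ldots\in[0,1]^K$ be the reward schedule, and put $r_0=Q_1$. Define
$$S_n=1+\sum_{t=1}^n|r_t-r_{t-1}|^2,\qquad T_n=S_n+\sum_{t=1}^n|\Pi r_t|^2 .$$

**Theorem 4.1.** *Let $\theta=(\alpha,\beta)$. For every schedule, with constants that do not depend on it:*

*(i) For all $x\ge0$, with $\mathbb P^\theta$-probability at least $1-e^{-x}$,*
$$S_n(\widehat\alpha_n-\alpha)^2+T_n(\widehat\beta_n-\beta)^2\le C(1+x).$$

*(ii) $\mathcal R_n(\alpha)\asymp S_n^{-1/2}$ and $\mathcal R_n(\beta)\asymp T_n^{-1/2}$. A consistent estimator of $\alpha$ exists if and only if $S_n\to\infty$.*

*(iii) If $S_n\to\infty$, however slowly, the MLE is efficient at every interior $\theta$.*

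*Proof.* See Sections A.3.1 and A.4 of the Appendix. ∎

The effective sample size for the learning rate is therefore the amount of change in the rewards. With constant rewards, $\alpha$ cannot be estimated consistently. A deterministic task with $k$ reversals gives precision $k^{-1/2}$, whatever its length.

### 4.2 The delta-rule network

Fix the stimuli $(x_t)$ and the labels $r=(r_t)_{t\le n}$. Let $P$ be the linear map that sends a sequence of labels to the predictions $(x_t^\top w_t)_{t\le n}$ of the network run with $\alpha=1$. Let $V_n$ be the Gram matrix of the two vectors $(P-P^2)r$ and $P^2r$. It can be computed before the experiment. We use the coordinates $\theta=(1/(\alpha\beta),1/\beta)$.

**Theorem 4.2.** *For every sequence of stimuli and labels, with constants that do not depend on it:*

*(i) For all $x\ge0$, with $\mathbb P^\theta$-probability at least $1-e^{-x}$, $(\widehat\theta_n-\theta)^\top V_n(\widehat\theta_n-\theta)\le C(1+x)$. Conversely, $KL(\mathbb P^\theta_n\|\mathbb P_n^{\theta+h})\le C\,h^\top V_nh$ whenever $\theta+h\in\Theta$.*

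*(ii) A consistent estimator of $\theta$ exists if and only if $\lambda_{\min}(V_n)\to\infty$. In that case the MLE is efficient at every interior $\theta$.*

*(iii) If $r_t=x_t^\top w^\star$ for some fixed $w^\star$, then $\alpha$ has no consistent estimator. If instead the labels are independent signs, each value having probability at least $\varepsilon$, then $\liminf\lambda_{\min}(V_n)/n>0$ almost surely, whatever the order of the stimuli.*

*Proof.* See Sections A.3.2 and A.4 of the Appendix. ∎

For the Gluck–Bower model, the difficulty with constant learning rates anticipated by Aubert et al. (2023) thus arises when the labels can be learned exactly. It disappears when they are probabilistic.

### 4.3 A schedule on which the MLE fails

Analyticity and forgetting alone do not make the MLE as good as its competitors. Many experiments contain *forced* trials, in which the arm is imposed. The subject learns from them, but they contribute no term to the likelihood.

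**Proposition 4.3.** *Consider two-armed Q-learning with $\beta=1$ known and $\alpha\in[1/4,3/4]$. There is a deterministic schedule of rewards and forced trials for which $\alpha$ has a strongly consistent estimator, whereas*
$$\limsup_{n\to\infty}\mathbb P^{1/3}(\widehat\alpha_n>1/2)=1 .$$

*Proof.* See Section A.3.3 of the Appendix. ∎

## 5 Conclusion

For analytic learning models with fading memory, in finite-state experiments, the MLE recovers from one individual every analytic quantity that can be recovered, at the minimax rate. Which quantities these are depends on the possible outcomes of the task, and not on how the experimenter schedules them. For two basic models, we have also measured the information in an arbitrary feedback sequence.

The constants of Section 3 are not explicit, so simulations remain useful for short experiments. Our results do not cover learners that never forget, such as Exp3, nor updates containing a hard maximum, nor attention learning in ALCOVE.

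## A MISSING PROOFS

We write $\Delta_t=f_t(\theta')-f_t(\theta)$ and use two facts repeatedly.

*Two-point bound* (Tsybakov, 2009, Theorem 2.2). Under one of $\mathbb P_n^\theta$ and $\mathbb P_n^{\theta'}$, any estimator of $\psi$ has error at least $|\psi(\theta)-\psi(\theta')|/2$ with probability at least $\frac14\exp(-KL(\mathbb P_n^\theta\|\mathbb P_n^{\theta'}))$.

*Block bound.* Let $X_i\ge0$ be adapted to a filtration. Suppose that $X_i\ge x_i$ with probability at least $c$ given the past, for deterministic $x_i\in[0,C]$. Successive conditioning gives
$$\mathbb E\,e^{-\sum X_i}\le\prod_i\big(1-c(1-e^{-x_i})\big)\le e^{-c'\sum x_i}.\tag{5}$$

### A.1 Proof of Proposition 3.7: the Euclidean criterion

The Hessian of $u\mapsto\log\sum_ae^{u_a}$ has norm at most one, so $KL(p_t^\theta\|p_t^{\theta'})\le|\Delta_t|^2/2$. The chain rule gives
$$KL(\mathbb P_n^\theta\|\mathbb P_n^{\theta'})\le\tfrac12\mathbb E_\theta\, d_n(\theta,\theta')^2,\tag{6}$$
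and the first claim follows from (U).

Fix $\theta$, and write $d=d_n(\theta,\theta')$ and $\rho=\rho(\theta,\theta')$. We have
$$\ell_n(\theta')-\ell_n(\theta)=M(\theta')-\mathbf K_n(\theta')+\mathbf K_n(\theta),\qquad M(\theta')=\sum_{t\le n}\big(\Delta_{I_t,t}-\langle p_t^\star,\Delta_t\rangle\big).\tag{7}$$
Since $f_t(\theta)=\Pi\log p^\theta_t$, we have $|\Delta_t|\le|p_t^{\theta'}-p_t^\theta|/\varepsilon$. With $\eta=\varepsilon^2/8$, Pinsker's inequality then gives $\eta d^2\le\frac12(\mathbf K_n(\theta)+\mathbf K_n(\theta'))$. It therefore suffices to show that, for some $c_1>0$,
$$\mathbb P\Big(\sup_\Theta Y>x+1\Big)\le Ce^{-cx},\qquad\text{where } Y(\theta')=M(\theta')-\eta d^2+c_1\rho^2 .$$

By Hoeffding's lemma, $\mathbb E\exp(\eta M-\eta^2d^2/2)\le1$. The Cauchy–Schwarz inequality, Jensen's inequality and (L) yield
$$\mathbb E\,e^{\frac\eta2(M-\eta d^2)}\le\big(\mathbb E\,e^{-\eta^2d^2/2}\big)^{1/2}\le Ce^{-c_0\rho^2}.$$
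Take $c_1=c_0/\eta$, and let $\Theta_k=\{\theta':k-1\le\rho<k\}$ for $k\geq1$. By Markov's inequality there is $b>0$ such that
$$\mathbb P(Y(\theta')>x)\le Ce^{-2b(k^2+x)}\qquad(\theta'\in\Theta_k).$$

For $\theta',\theta''\in\Theta_k$, Burkholder's inequality and (U) give $\|M(\theta')-M(\theta'')\|_{2m}\le C\rho(\theta',\theta'')$. Factoring the differences of squares and using (U) again, we obtain
$$\|Y(\theta')-Y(\theta'')\|_{2m}\le Ck\,\rho(\theta',\theta'').$$

Let $\delta=e^{-b(k^2+x)/m}$. For $j\ge0$, choose a $2^{-j}\delta$-net $\mathcal N_j$ of $(\Theta_k,\rho)$ with at most $(3k2^j/\delta)^m$ points. A union bound gives
$$\mathbb P\Big(\max_{\mathcal N_0}Y>x\Big)\le Ck^me^{-b(k^2+x)}.$$
Since $\Gamma$ is a homeomorphism onto its image, $Y$ is continuous for $\rho$. Linking each point of $\mathcal N_j$ to a nearest point of $\mathcal N_{j-1}$ gives
$$\mathbb E\Big[\sup_{\Theta_k}Y-\max_{\mathcal N_0}Y\Big]\le C\sum_{j\ge1}|\mathcal N_j|^{1/(2m)}k2^{-j}\delta\le Ck^{3/2}\delta^{1/2}.$$
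Apply Markov's inequality at level 1, and sum both bounds over $k$. ∎

### A.2 For finite-state experiments

#### A.2.1 Proof of Proposition 3.1

*Case (i).* We extend the contraction to complex variables, as Han & Marcus (2006) do for filters. Let $\mathcal S_\delta$ be the set of complex vectors at sup-distance less than $\delta$ from $\mathcal S$. It is convex and is a product set. Let $U$ be the complex $\delta'$-neighbourhood of $\Theta$, with $\delta'\le\delta$. For small $\delta$, all the maps extend holomorphically to $U\times\mathcal S_\delta$ with bounded derivatives, and $\sum_i|\partial F_{e,j}/\partial s_i|\le\lambda<1$ there.

Each value of $F_{e,j}$ on this set is within $\lambda\delta+C\delta'$ of a value on $\Theta\times\mathcal S$. For small $\delta'$, the state therefore starts and stays in $\mathcal S_\delta$. This gives the first bound in (1).

Now follow two states at sup-distance $\ell$ along the same path. Their coordinates remain within $\ell$ of each other. Once a coordinate has been replaced, it remains within $\lambda\ell$. A segment using every edge thus contracts distances by $\lambda$, which gives the second bound.

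*Case (ii).* This follows from the next lemma. Indeed, the difference of two weight vectors lies in the span of the stimuli of the task, and is multiplied at each trial by $\mathrm{Id}-\alpha x_tx_t^\top$. For real $\alpha$, the boundedness statement is known (Meshulam, 1996; Bauschke & Tung, 2026). We use the same kind of induction as the latter.

**Lemma A.1.** *Let $\alpha$ range over a compact subset of the complex disc $|1-\alpha|<1$. There is $\lambda<1$ such that any product of matrices $\mathrm{Id}-\alpha xx^\top$ that uses exactly the stimuli of a set $\mathcal Y$ has norm at most $\lambda$ on $\mathrm{span}\,\mathcal Y$. Moreover, $|w_t|\le C$ for all sequences of stimuli and labels.*

*Proof.* For complex $v$,
$$|v|^2-|v-\alpha xx^\top v|^2\ge(1-|1-\alpha|^2)\,|x^\top v|^2 .\tag{8}$$
In particular, every factor has norm at most one. Let $M$ be the product, $E=|v|^2-|Mv|^2$, and $\pi_{\mathcal Y}$ the orthogonal projection onto $\mathrm{span}\,\mathcal Y$. We show that $|\pi_{\mathcal Y}v|^2\le CE$ by induction on $|\mathcal Y|$, the empty case being trivial.

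Let $x$ be the last stimulus to make its first appearance. Let $M'$ be the product of the factors before that appearance, and $\mathcal Y'=\mathcal Y\setminus\{x\}$. By induction, $|v-M'v|\le2|\pi_{\mathcal Y'}v|\le C\sqrt E$. By (8), $|x^\top M'v|\le C\sqrt E$. Hence $|y^\top v|\le C\sqrt E$ for every $y\in\mathcal Y$. This completes the induction and proves the first claim.

For the second claim, use induction on the size of the set $\mathcal Y$ of stimuli shown. Cut the sequence into successive minimal pieces that use all of $\mathcal Y$, followed by an incomplete piece. Each piece acts as $w\mapsto Mw+b$. The vector $b$ is bounded by induction, because the piece without its last trial misses a stimulus. Complete pieces contract $\mathrm{span}\,\mathcal Y$ by $\lambda$, so a geometric sum bounds $w_t$. ∎

#### A.2.2 Proof of Lemma 3.6

Fix $z_0\in\Omega_0$. The ring of holomorphic germs at $z_0$ is Noetherian and local; call its maximal ideal $\mathfrak m$. The ideal $\mathcal I$ generated by $\mathcal H$ is thus generated by finitely many $g_j\in\mathcal H$.

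Let $E$ be the space of bounded holomorphic functions on $\Omega$ whose germ at $z_0$ lies in $\mathcal I$. By Krull's intersection theorem, $\mathcal I=\bigcap_i(\mathcal I+\mathfrak m^i)$. Membership in $\mathcal I+\mathfrak m^i$ is a linear condition on finitely many Taylor coefficients. Hence $E$ is closed for $\|\cdot\|_\Omega$, and is a Banach space.

It is the union over $i\geq1$ of the closed, convex, symmetric sets
$$E_i=\big\{g\in E:\ |g|\le i\max_j|g_j|\text{ on }\Omega\cap B(z_0,1/i)\big\}.$$
By Baire's theorem, some $E_i$ has an interior point, and so contains a ball centred at 0. This is the required inequality near $z_0$. Finitely many such neighbourhoods cover $\Omega_0$. ∎

#### A.2.3 Proof of Theorem 3.2

*Step 1: the embedding.* Apply Lemma 3.6 on $U\times U\supset\Theta\times\Theta$ to the coordinates of the functions
$$\Delta_\omega(\theta,\theta')=f(\theta';\omega)-f(\theta;\omega).$$
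It selects long pasts $\omega_1,\ldots,\omega_{m_0}$. Put $G=(f(\cdot;\omega_j))_{j\le m_0}$ and $\bar\gamma=|G(\theta')-G(\theta)|$. On $\Theta\times\Theta$, for all long pasts $\omega,\omega'$,
$$|\Delta_\omega|\le C\bar\gamma,\qquad|\Delta_\omega-\Delta_{\omega'}|\le C\,\|f(\cdot;\omega)-f(\cdot;\omega')\|_U\,\bar\gamma .\tag{9}$$
In particular, $\gamma\asymp\bar\gamma$. We will verify (U) and (L) for $\Gamma(\theta)=(\sqrt n\,G(\theta),\theta)$, that is, for $\rho^2=n\bar\gamma^2+|\theta-\theta'|^2$.

*Step 2: separating paths.* By (1) and (9), each $\omega_j$ has a finite final segment $\sigma_j$, independent of $(\theta,\theta')$, such that
$$|\Delta_\omega-\Delta_{\omega_j}|\le\frac{\bar\gamma}{2\sqrt{m_0}}\quad\text{whenever $\omega$ ends with $\sigma_j$.}$$
Given $(\theta,\theta')$, choose $j$ with $|\Delta_{\omega_j}|\ge\bar\gamma/\sqrt{m_0}$. Then $|\Delta_\omega|\ge c\bar\gamma$ for every $\omega$ ending with $\sigma_j$.

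Fix a long past $\omega_0$ that ends at the initial vertex, and set $\tilde d^{\,2}=\sum_{t\le n}|\Delta_{\omega_0H_t}|^2$. By (9), $\tilde d\le C\sqrt n\,\bar\gamma$. Choose $n_0$ such that, from any vertex, any given $\sigma_j$ can be reached and traversed in fewer than $n_0$ steps, and all edges can be used in fewer than $n_0$ steps. Each such path has conditional probability at least $\varepsilon^{2n_0}$. Applying (5) to blocks of $n_0$ trials gives
$$\mathbb E\,e^{-\tilde d^{\,2}}\le Ce^{-cn\bar\gamma^2}.$$

*Step 3: the initial condition.* By Cauchy's estimates, a bounded holomorphic function $g$ on $U$ is $C\|g\|_U$-Lipschitz on $\Theta$. Applied to $f(\cdot;H_t)-f(\cdot;\omega_0H_t)$, this gives
$$|d_n-\tilde d|\le C\sqrt\Xi\,|\theta-\theta'|,\qquad\Xi=\sum_{t\ge1}\lambda^{2N(H_t)}=\sum_{k\ge0}\lambda^{2k}\tau_k,$$
where $\tau_k$ is the number of trials with $N(H_t)=k$.

Each block of $n_0$ trials uses every edge with conditional probability at least $\varepsilon^{2n_0}$. Hence $\mathbb E e^{c\tau_k}\le C$ uniformly in $k$, and convexity gives $\mathbb Ee^{c(1-\lambda^2)\Xi}\le C$. This proves (U).

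Since $d_n^2\ge\tilde d^{\,2}/2-C\Xi$, for a small fixed $s\in(0,1)$ we also have
$$\mathbb Ee^{-d_n^2}\le\mathbb Ee^{-sd_n^2}\le\big(\mathbb Ee^{-s\tilde d^{\,2}}\big)^{1/2}\big(\mathbb Ee^{2Cs\Xi}\big)^{1/2}\le Ce^{-cn\bar\gamma^2}.$$
As $\Theta$ is bounded, this is (L). Proposition 3.7 now gives (3), and (4) with $\theta'=\widehat\theta_n$ gives (2). ∎

#### A.2.4 Proof of Theorem 3.3

Following Donoho & Liu (1991), consider the modulus
$$\mu(\delta)=\max\big\{|\psi(\theta)-\psi(\theta')|:\ \theta,\theta'\in\Theta,\ |G(\theta)-G(\theta')|\le\delta\big\}.$$
Take a segment whose endpoints have different values of $\psi$, and cut it into $\lceil C/\delta\rceil$ equal pieces. Since $G$ is Lipschitz, this shows that $\mu(\delta)\ge c\delta$ for $\delta\le1$.

The graph of $\mu$ is defined by a first-order formula from analytic functions restricted to boxes, so it is finitely subanalytic. A positive finitely subanalytic function is equivalent to $c\delta^\kappa$ as $\delta\downarrow0$, for some rational $\kappa$ (van den Dries, 1986). Here $0\le\kappa\le1$. Since $\mu$ is bounded and nondecreasing, $\mu(\delta)\le C\delta^\kappa$ for all $\delta>0$, and $\mu(\delta)\ge c\delta^\kappa$ for $0<\delta\le1$.

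The upper bound follows by integrating (2). For the lower bound, take a pair attaining $\mu(n^{-1/2})$, and apply (3) and the two-point bound.

If $\kappa=0$, compactness gives $\mu(0)>0$. Two parameters with different values of $\psi$ then have a KL divergence that is bounded in $n$, which rules out consistency. ∎

#### A.2.5 Proof of Corollary 3.5

Take the sets $U$ bounded, add dummy coordinates, and translate them so that they are disjoint in a common space. The union of the models then satisfies Assumption A, so (4) holds on it.

For an incorrect model, $\gamma(\theta,\cdot)$ is bounded below on $\Theta_j$ by compactness. Thus $\max_{\Theta_j}\ell_n-\ell_n(\theta)\le O_{\mathbb P}(1)-cn$.

For a correct model, this difference is at most $O_{\mathbb P}(1)$. It is at least $\ell_n(\theta')-\ell_n(\theta)$ with $\gamma(\theta,\theta')=0$, which is bounded in $L^1$ by (U), (6) and (7). The penalty tends to infinity and is $o(n)$, which concludes the proof. ∎

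### A.3 For arbitrary feedback

#### A.3.1 Proof of Theorem 4.1 (i) and (ii)

We verify (U) and (L) for $\Gamma(\theta)=(\sqrt{S_n}\,\alpha,\sqrt{T_n}\,\beta)$.

*Condition (U).* Let $N_a(u,t)$ be the number of choices of $a$ in trials $u,\ldots,t-1$. By induction,
$$Q_{a,t}-r_{a,t-1}=-\sum_{1\le u<t}(1-\alpha)^{N_a(u,t)}(r_{a,u}-r_{a,u-1}).\tag{10}$$
Choose $\lambda\in(1-\min_\Theta\alpha,1)$, and set
$$W_t^{(k)}=\sum_a\sum_{1\le u\le t-k}\lambda^{N_a(u,t)}|r_{a,u}-r_{a,u-1}| .$$
Then $f_t(\theta)=\beta\,\Pi r_{t-1}+R_t(\theta)$, where $R_t$ and its derivatives of order one and two are bounded by $CW_t^{(1)}$.

Every arm has conditional probability at least $\varepsilon$. For each $\nu$, there is therefore $\zeta<1$ with $\|\lambda^{N_a(u,t)}\|_\nu\le\zeta^{2(t-u)}$. Put $\bar W_t=\sum_{u<t}\zeta^{t-u}|r_u-r_{u-1}|$. The inequalities of Minkowski and Young give
$$\|W_t^{(k)}\|_\nu\le C\zeta^k\bar W_t,\qquad\bar W_t\le C,\qquad\sum_{t\le n}\bar W_t^2\le CS_n .\tag{11}$$
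Hence $\|d_n\|_\nu\le C\sqrt{T_n}\,|\beta-\beta'|+C\sqrt{S_n}\,|\theta-\theta'|$, which is (U).

*Condition (L).* Condition on $\mathcal F_t$. For each word of at most three choices made from trial $t$ on, including the empty word, consider the resulting vector $D=\beta'Q'-\beta Q$, where $Q'$ is computed with rate $\alpha'$. Let $M$ be the largest value of $|\Pi D|$ over these words.

One choice changes only one coordinate of $D$. A change by $y$ moves $\Pi D$ by at least $|y|/\sqrt2$, so $|y|\le3M$. All these vectors $D$ are therefore within $CM$ of each other.

Fix arms $a\ne b$ and put $\nabla=r_{a,t+1}-r_{a,t}$. Compare coordinate $a$ after the words $ab$ and $ba$, and then after $aba$ and $baa$. This gives
$$|\alpha'\beta'-\alpha\beta|\,|\nabla|\le CM,\qquad|(1-\alpha')\alpha'\beta'-(1-\alpha)\alpha\beta|\,|\nabla|\le CM .$$
Since $\theta$ is a Lipschitz function of $(\alpha\beta,\alpha^2\beta)$, it follows that $|\theta-\theta'|\,|\nabla|\le CM$.

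Next put $y=\beta(r_{a,t}-Q_{a,t})$, and define $y'$ likewise. Along the word $aa$, the two increments of $\beta Q_a$ are $\alpha y$ and $\alpha(1-\alpha)y+\alpha\beta\nabla$. Thus $E_1=\alpha'y'-\alpha y$ and $E_2=\alpha'^2y'-\alpha^2y$ are both at most $CM$ in absolute value. Now
$$\alpha\alpha'(y'-y)=(\alpha+\alpha')E_1-E_2,\qquad y'-y=(\beta'-\beta)r_{a,t}-D_{a,t}.$$
This holds for every $a$. Applying $\Pi$ gives $|\beta'-\beta|\,|\Pi r_t|\le CM$.

We have shown that $M^2\ge c\,m_t$, where
$$m_t=|\theta-\theta'|^2|r_{t+1}-r_t|^2+(\beta-\beta')^2|\Pi r_t|^2$$
is deterministic and bounded. The maximizing word is played with conditional probability at least $\varepsilon^3$, and then $\sum_{j=0}^3|\Delta_{t+j}|^2\ge c\,m_t$. Moreover, $\sum_{t\le n-3}m_t\ge\rho^2-C$. Keep a residue class of $t$ modulo 4 that carries at least a quarter of this sum, and apply (5). This proves (L).

Part (i) and the upper bounds in (ii) follow from Proposition 3.7. For the lower bounds, apply the two-point bound after moving $\alpha$ by $c/\sqrt{S_n}$, or $\beta$ by $c/\sqrt{T_n}$. If $S_n$ is bounded, a fixed change of $\alpha$ keeps the KL divergence bounded, so no estimator is consistent. ∎

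#### A.3.2 Proof of Theorem 4.2, apart from efficiency

By Lemma A.1 and Cauchy's estimates, the scores are uniformly bounded and uniformly Lipschitz in $\theta$. Let $L$ be the strictly lower triangular matrix with entries $L_{ts}=x_t^\top x_s$ for $s<t$. The predictions $y_t=x_t^\top w_t$ satisfy $y=\alpha L(r-y)$. Thus $y=P_\alpha r$ with $P_\alpha=\alpha L(\mathrm{Id}+\alpha L)^{-1}$, and $P=P_1$.

For $0<\alpha\le1$ and any real labels, expanding the update gives
$$|w_{t+1}|^2-|w_t|^2\le\alpha(r_t^2-y_t^2).$$
This is the classical energy inequality for the delta rule (see Hassibi et al., 1996). Summing it shows that $\|P_\alpha\|\le1$ in operator norm.

*The geometry.* For $h\in\mathbb R^2$, let $A_h=h_1\mathrm{Id}+h_2L$. These matrices commute. We have $A_\theta^{-1}=\alpha\beta(\mathrm{Id}-P_\alpha)$ and $LA_\theta^{-1}=\beta P_\alpha$. Hence
$$\|A_hA_\theta^{-1}\|\le C|h|\qquad\text{for }\theta\in\Theta\cup\{(1,1)\}.\tag{12}$$
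The vector of log-odds is $LA_\theta^{-1}r$. With $h=\theta'-\theta$,
$$LA_{\theta'}^{-1}r-LA_\theta^{-1}r=-A_{\theta'}^{-1}A_\theta^{-1}A_hLr .\tag{13}$$
By (12), replacing both inverses on the right by $(\mathrm{Id}+L)^{-1}$ changes the norm by a factor bounded above and below. Also,
$$Z_h:=A_hL(\mathrm{Id}+L)^{-2}=h_1(P-P^2)+h_2P^2 .$$
Therefore the deterministic distance $d_n$ satisfies
$$d_n(\theta,\theta')^2\asymp|Z_hr|^2=h^\top V_nh .$$
Conditions (U) and (L) hold with $\Gamma(\theta)=(\mathrm{Id}+V_n)^{1/2}\theta$. Together with (6), this proves (i) and the sufficiency in (ii).

The matrices $V_n$ are nondecreasing in $n$. If $\lambda_{\min}(V_n)\le C$ for all $n$, the nested compact sets $\{|h|=1,\ h^\top V_nh\le C\}$ have a common point. A small move in that direction from an interior $\theta$ keeps the KL divergence bounded. This proves the necessity.

*Learnable labels.* If $r_t=x_t^\top w^\star$, then $|w_{t+1}-w^\star|^2\le|w_t-w^\star|^2-\alpha(r_t-y_t)^2$. Thus $\sum_t(r_t-y_t)^2<\infty$ for every $\alpha$, and $d_n$ is bounded when $\beta=\beta'$. Conclude by (6) and the two-point bound.

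*Random labels.* Consider a window of $k$ consecutive trials. The corresponding diagonal blocks of $L$, $P$ and $Z_h$ are the same matrices computed for that window alone. We claim that, for $k$ large, the block of $Z_h$ is nonzero for every $h\neq0$.

Indeed, $Z_h=P(h_1\mathrm{Id}+(h_2-h_1)P)$ and $P$ is nilpotent, so $Z_h=0$ forces $P^2=0$. In that case $L=P(\mathrm{Id}-P)^{-1}=P$. The Gram matrix of the stimuli in the window then has norm at most $2\|L\|+1\le3$. This is impossible once some stimulus $x$ appears more than $3/|x|^2$ times, which proves the claim.

Fix such a $k$. There are finitely many possible windows, so for every unit $h$ each block has an entry $(t,u)$ of modulus at least $c$. Given the other labels, one of the two values of $r_u$ makes $|(Z_hr)_t|\ge c$. Each window thus contributes at least $c^2$ to $h^\top V_nh$ with conditional probability at least $\varepsilon$.

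The martingale strong law gives $\liminf h^\top V_nh/n\ge c^2\varepsilon/k$ almost surely, for a countable dense set of unit vectors $h$. Since $V_n/n$ is bounded, (iii) follows. ∎

#### A.3.3 Proof of Proposition 4.3

Start with both values equal to $1/2$, and let arm 2 always pay $1/2$. A *probe* consists of three parts:

- a long run of forced trials on arm 1 with reward $1/2$;
- forced trials on arm 1 with rewards $\frac12+\eta c_J,\ldots,\frac12+\eta c_0$;
- one free trial, on which both arms pay $1/2$.

The log-odds at the free trial are $\eta g(\alpha)$, with $g(\alpha)=\alpha\sum_jc_j(1-\alpha)^j$, up to an error. This error is arbitrarily small, uniformly in $\alpha$ and in the past, if the first run is long enough. By the Weierstrass theorem, such functions $g$ are dense in $C[1/4,3/4]$.

Repeat a probe $N$ times, with $\eta=N^{-1/2}$ and errors at most $N^{-2}$. For large $N$ the rewards lie in $[0,1]$. Up to a constant, these trials add
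$$g(\alpha)\,\xi-g(\alpha)^2/8+o(1),\qquad\xi=N^{-1/2}\sum\big(\mathbf 1_{I_t=1}-\tfrac12\big),$$
to the log-likelihood, uniformly in $\alpha$, where the sum runs over the free trials. Under $\mathbb P^{1/3}$, $\xi\Rightarrow\mathcal N(g(1/3)/4,1/4)$ as $N\to\infty$, with independent limits for successive groups of probes.

We build the schedule in stages. Before stage $k$, the oscillation of the log-likelihood has a deterministic bound $B$. Take $m$ continuous functions $g_i$, with maximum 1 and disjoint supports in $(1/2,3/4)$. If the $\xi_i$ are independent $\mathcal N(0,1/4)$ variables, the function $\sum_i(g_i\xi_i-g_i^2/8)$ vanishes on $[1/4,1/2]$. For $m$ large, its maximum exceeds $B+1$ with probability greater than $1-1/k$.

Approximate each $g_i$ closely enough by a function $g$ as above, and append the $m$ corresponding groups of probes with $N$ large enough. At the end of this stage, $\widehat\alpha>1/2$ with probability at least $1-2/k$.

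Finally, insert between stages one probe with $\eta=1/2$, $g(\alpha)=\alpha$ and an error tending to zero. The frequency of arm 1 on these probes converges almost surely to $1/(1+e^{-\alpha/2})$. Inverting this function gives a strongly consistent estimator. ∎

### A.4 Efficiency

We prove Theorem 3.4, Theorem 4.1 (iii) and the last claim of Theorem 4.2 (ii) together. Work under $\mathbb P^\theta$, with $\theta$ interior. In the three cases respectively, let
$$B_n=\sqrt n\,\mathrm{Id},\qquad B_n=\mathrm{diag}(\sqrt{S_n},\sqrt{T_n}),\qquad B_n=(\mathrm{Id}+V_n)^{1/2}.$$
In each case $\|B_n^{-1}\|\to0$, and
$$\rho(\theta',\theta'')\le C|B_n(\theta'-\theta'')|,\qquad\rho(\theta,\theta')\ge c|B_n(\theta'-\theta)| .\tag{14}$$
The scores are also uniformly Lipschitz. For Q-learning, this holds because the values are polynomials in $1-\alpha$ with uniformly bounded coefficients.

For $h\in\mathbb R^q$, put $\theta_h=\theta+B_n^{-1}h$ and $v_t=\dot f_t(\theta)B_n^{-1}h$, where $\dot f_t$ is the Jacobian. Let $g_t$ be the variance of $v_{I_t,t}$ given $\mathcal F_t$. Then
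$$\mathbb E_\theta\sum_{t\le n}g_t=h^\top\bar J_nh,\qquad\bar J_n=B_n^{-1}J_nB_n^{-1}.$$

#### A.4.1 Technical lemmas

**Lemma A.2.** *Uniformly for bounded $h$, $\ \mathbb E_\theta\sum_{t\le n}|f_t(\theta_h)-f_t(\theta)-v_t|^2\to0$.*

*Proof.* In the finite-state case, second derivatives are bounded, so the sum is $O(1/n)$. For Q-learning, the term $\beta\,\Pi r_{t-1}$ is linear in $\theta$. By (11), the expectation is at most $CS_n|\theta_h-\theta|^4=O(1/S_n)$.

For the network, let $u=\theta_h-\theta$ and $\theta'=\theta_h$. The linear part of (13) is $-A_\theta^{-2}A_uLr$. The remainder is
$$(A_uA_\theta^{-1})\,A_{\theta'}^{-1}A_\theta^{-1}A_uLr .$$
By (12) and (13), its norm is at most $C|u|\,d_n(\theta,\theta_h)$, which tends to zero. ∎

**Lemma A.3.** *For each $h$, $\ \mathrm{Var}\big(\sum_{t\le n}g_t\big)\to0$.*

*Proof.* For the network, the $g_t$ are deterministic. In the other two cases we use a coupling in the manner of Harris (1955).

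*The coupling.* Run two copies of the experiment independently until just before choice $s$. Primes now refer to the second copy. We then make repeated attempts to merge them.

In the finite-state case, an attempt begins by running the copies independently until they are at the same vertex. This takes bounded expected time. Indeed, histories of equal length end in the same periodic class of the graph, so they can be led to a common vertex in the same bounded number of steps.

Next, couple the choices maximally, and give both copies the same feedback as long as they agree. The attempt fails at the first disagreement. The conditional probability of agreement is
$$z_t=\sum_a\min(p_{a,t},p'_{a,t})\ge e^{-2|f_t-f_t'|}.$$
Let $\widetilde{\mathbb E}$ refer to the process in which both copies choose the same arm $a$ with probability $\min(p_{a,t},p'_{a,t})/z_t\ge\varepsilon$. Number the trials from the start of this phase. By (1), or by the Q-learning recursion, $\widetilde{\mathbb E}|f_j-f'_j|\le C\zeta^j$ for some $\zeta<1$.

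By Jensen's inequality, the attempt never fails with probability $\widetilde{\mathbb E}\prod_jz_j\ge c$. It fails at step $j$ with probability at most $\widetilde{\mathbb E}(1-z_j)\le C\zeta^j$. Consequently, the copies agree forever from some trial $s+\tau$ on, with $\mathbb E\tau\le C$. Each copy follows its own transition rule given the joint past, so the second copy is independent of $g_s$.

*The covariances.* Let $b_t=n^{-1/2}$ in the finite-state case, and $b_t=\bar W_t/\sqrt{S_n}+|\Pi r_{t-1}|/\sqrt{T_n}$ for Q-learning, taking $\nu=8$ in (11). Then
$$\|v_t\|_8\le Cb_t,\qquad\sum_{t\le n}b_t^2\le C,\qquad\max_{t\le n}b_t\to0 .$$
For $t\ge s+2k$, let $\mathcal A$ be the event that the copies agree during trials $t-k,\ldots,t-1$. Its complement has probability at most $C/k$. By (1) and Cauchy's estimates, or by (10) and (11),
$$\|\mathbf 1_{\mathcal A}(v_t-v'_t)\|_8\le C\zeta^kb_t,\qquad\|\mathbf 1_{\mathcal A}(f_t-f'_t)\|_8\le C\zeta^k$$
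for some $\zeta<1$. Moreover,
$$|g_t-g_t'|\le C|v_t-v_t'|\,(|v_t|+|v_t'|)+C|f_t-f'_t|\,|v_t|^2 .$$
Hölder's inequality, on $\mathcal A$ and on its complement, gives $\|g_t-g'_t\|_2\le Ck^{-1/4}b_t^2$. Hence
$$|\mathrm{Cov}(g_s,g_t)|=|\mathbb E[g_s(g_t-g_t')]|\le Ck^{-1/4}b_s^2b_t^2 .$$
For $|t-s|<2k$, the covariance is at most $Cb_s^2b_t^2$. The variance is therefore at most $Ck\max_tb_t^2+Ck^{-1/4}$. Let $n\to\infty$, and then $k\to\infty$. ∎

#### A.4.2 End of the proof

By (U), (L), Jensen's inequality and (14),
$$c|h|^2-C\le\mathbb E_\theta\, d_n(\theta,\theta_h)^2\le C|h|^2 .$$
Since $v_t$ is centred, $\varepsilon|v_t|^2\le g_t\le|v_t|^2$. Lemma A.2, applied on a sphere of large fixed radius, shows that the eigenvalues of $\bar J_n$ eventually lie in a compact subset of $(0,\infty)$. It suffices to argue along subsequences on which $\bar J_n\to\bar J$.

Take $\theta'=\theta_h$ in (7). Then $\max_t|\Delta_t|\to0$, and
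$$KL(p_t^\theta\|p_t^{\theta_h})=\tfrac12\mathrm{Var}(\Delta_{I_t,t}\mid\mathcal F_t)+O(|\Delta_t|^3).$$
By Lemmas A.2 and A.3,
$$\ell_n(\theta_h)-\ell_n(\theta)=h^\top\xi_n-\tfrac12h^\top\bar Jh+o_{\mathbb P}(1),\qquad h^\top\xi_n=\sum_{t\le n}\big(v_{I_t,t}-\langle p_t^\theta,v_t\rangle\big).$$
The increments of this martingale tend uniformly to zero, and its bracket $\sum_t g_t$ tends to $h^\top\bar Jh$ in probability. The martingale central limit theorem gives $\xi_n\Rightarrow\xi\sim\mathcal N(0,\bar J)$. This is local asymptotic normality.

The Hessian bound of Section A.1 also gives
$$|\mathbf K_n(\theta')-\mathbf K_n(\theta'')|\le d_n(\theta',\theta'')\big(d_n(\theta,\theta')+d_n(\theta,\theta'')\big).$$
With Burkholder's inequality and (U), we get $\|\ell_n(\theta_h)-\ell_n(\theta_{h'})\|_{2q}\le C|h-h'|$ on bounded sets. By Kolmogorov's criterion, the local log-likelihood converges in law, uniformly on compact sets, to $h\mapsto h^\top\xi-\frac12h^\top\bar Jh$.

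Finally, $B_n(\widehat\theta_n-\theta)$ is tight by (4) and (14). The argmax theorem (van der Vaart & Wellner, 1996, Theorem 3.2.2) and the continuity of the maximum give
$$B_n(\widehat\theta_n-\theta)\Rightarrow\bar J^{-1}\xi,\qquad2\big(\ell_n(\widehat\theta_n)-\ell_n(\theta)\big)\Rightarrow\xi^\top\bar J^{-1}\xi\sim\chi_q^2 .$$
Since $J_n^{1/2}B_n^{-1}\bar J_n^{-1/2}$ is an orthogonal matrix, $J_n^{1/2}(\widehat\theta_n-\theta)\Rightarrow\mathcal N(0,\mathrm{Id})$. ∎
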